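\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\sltwo}{\mathfrak{sl}_2}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\eps}{\varepsilon}

\title{Interpolation by Lightning Self-Attention: \\ Dimension and Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
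We ask which outputs a deep unnormalized self-attention network can produce on finitely many prompts. For generic prompts at least as long as the embedding dimension, we compute the dimension of the set of attainable outputs. Depth behaves as the degree does in Lagrange interpolation: with $l \geq 2$ layers, the outputs on $l+1$ prompts give local coordinates on the function space, and $l+2$ prompts identify a generic network. Globally, however, interpolation fails already for two prompts. We characterize by a majorization the pairs of Gram matrices that are reachable at each depth, and deduce that no network with full-rank outputs brings two Gram matrices closer. At large depth, majorization is generically the only obstruction to fitting two prompts, apart from row spaces, scale and orientation. Finally, we transfer the characterization to softmax attention on Gaussian token distributions.
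\end{abstract}

\section{Introduction and Related Work}\label{sec:intro}

\emph{Lightning self-attention} is obtained from the attention mechanism of Transformers by dropping the softmax. The resulting networks are polynomial, so their function spaces, or \emph{neuromanifolds}, are semi-algebraic sets. \citet{henry} described the generic fibers of their parametrization. For $l$ layers of constant width $d$, their Corollary 3.8 gives the dimension
\begin{equation}\label{eq:hmk}
(l+1)d^2 - l \;=\; (l+1)(d^2-1)+1 .
\end{equation}

The right-hand side has a second meaning. The output on a prompt of any length is a $d\times d$ matrix times the prompt, and the determinants of these matrices are known up to one common constant. Thus $N$ prompts carry at most $N(d^2-1)+1$ independent numbers, which equals Equation \ref{eq:hmk} exactly when $N=l+1$. A polynomial of degree $l$ is determined by its values at $l+1$ points, and these values can be prescribed freely. This suggests our question: \emph{is there a Lagrange interpolation theorem for lightning self-attention, with the depth in the role of the degree?} We find that the answer is positive locally, except for a single layer, and negative globally, because of inequalities that no depth removes.

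The local question concerns identification from samples. For analytic models, a number of generic inputs proportional to the number of parameters distinguishes all the functions in the model \citep{sontag}. In our case, this amounts to the order of $ld^2$ prompts. \citet{sarangi} obtain bounds of this type for softmax attention, and improve them for one block by designing the probes. \citet{konda} proves the conjecture of \citet{henry} on deep normalized attention for analytic normalizers, and constructs finite separating sets of inputs, leaving their efficient design open. On the algebraic side, \citet{alexandr} find equations satisfied by the coefficients of a lightning layer, and \citet{massarenti} prove that parametrizations of fully-connected polynomial networks are non-defective under degree assumptions. To our knowledge, the dimension of a deep lightning neuromanifold restricted to a given number of prompts has not been computed.

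The global question concerns expressivity. With skip connections, softmax attention interpolates essentially arbitrary finite datasets \citep{marcotte}, and Transformers can match families of token distributions \citep{geshkovski}. Without skip connections, the best-known limitation is the collapse of the tokens \emph{within} one prompt \citep{dong}. The limitation we find relates \emph{different} prompts. The closest earlier work is on symmetric word equations in positive definite matrices \citep{hillar, lawson, armstrong}, since a layer acts on Gram matrices by the word $S\mapsto SMSM^\top S$. \citet{lawson} prove unique solvability for words of degree at most five by a contraction argument, and \citet[Appendix C.6]{konda} uses the Thompson metric to show that this particular map is onto the positive definite cone. Injectivity of the map, and the fact that it does not contract the Riemannian or Thompson metric, follow readily from that method, and we do not claim them as new. Our contribution is the exact reachable region at each depth.

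\subsection{Summary of Contributions}
For $N$ generic prompts of length $t\geq d$ (Section \ref{sec:dim}), we prove that the attainable outputs have dimension $\min\{N,l+1\}(d^2-1)+1$, with the single exception $(l,N)=(1,2)$. Hence $l+2$ prompts identify a generic network, independently of $d$. For shorter prompts and $l\ge 2$, the number required is of order $ld^2/t^2$.

For two prompts (Section \ref{sec:major}), we give a condition for a network of depth $l$ to map one pair of Gram matrices to another. It is always necessary, and sufficient for generic inputs. It consists of one linear equation and $d-1$ linear inequalities on logarithms of generalized eigenvalues. At large depth (Section \ref{sec:large}), we solve the interpolation problem for the outputs themselves, up to scale.

Lastly (Section \ref{sec:trad}), we show that the same condition decides which pairs of centered Gaussians are related by a softmax attention network.

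\section{Lightning Self-Attention on Finitely Many Prompts}
Fix integers $d\geq 2$ and $t,l\geq 1$. A \emph{prompt} is a matrix $X\in\R^{d\times t}$, whose columns are the tokens, and its \emph{Gram matrix} is $XX^\top$. A layer with attention matrix $A$ and value matrix $V$ is the map $X\mapsto VXX^\top AX$. We consider compositions of $l$ layers whose input and output tokens lie in $\R^d$.

Following \citet{henry}, set $L_0=I$ and $L_i=V_i\cdots V_1$, and introduce the \emph{virtual weights} $M_i=L_{i-1}^\top A_iL_{i-1}$ and $L=L_l$. These are $d\times d$ matrices for any choice of hidden widths. In terms of $\mathbf W=(M_1,\dots,M_l,L)$, the network is
\begin{equation}\label{eq:net}
\varphi_{\mathbf W}(X)=LX_l,\qquad X_0=X,\qquad X_i=X_{i-1}X_{i-1}^\top M_iX_{i-1},
\end{equation}
since by induction the $i$-th layer outputs $L_iX_i$.

\begin{defn}
We denote by $\M_l$ the set of all the maps $\varphi_{\mathbf W}$. Its \emph{restriction} to prompts $\mathbf X=(X^{(1)},\dots,X^{(N)})$ is
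\begin{equation}
\M_l(\mathbf X)=\left\{\left(\varphi(X^{(1)}),\dots,\varphi(X^{(N)})\right)\ \middle|\ \varphi\in\M_l\right\}.
\end{equation}
\end{defn}

The set $\M_l$ is the neuromanifold of any architecture whose hidden and query/key dimensions are at least $d$. It contains the neuromanifolds of all the other architectures, so our necessary conditions apply to those as well. Throughout, \emph{generic} means outside a proper algebraic subset.

Equation \ref{eq:net} has three immediate consequences. First, $\varphi(X)=G(XX^\top)X$ for a polynomial map $G$ with values in $\R^{d\times d}$. In particular,
\begin{equation}\label{eq:equiv}
\varphi(XQ)=\varphi(X)Q\qquad\text{whenever } QQ^\top=I .
\end{equation}
A prompt of rank $d$ with Gram matrix $S$ equals $S^{1/2}Q$ for such a $Q$, so questions about these prompts reduce to $t=d$. Second, for $t=d$,
\begin{equation}\label{eq:det}
\det\varphi_{\mathbf W}(X)=\Big(\det L\prod_{1\leq i\leq l}(\det M_i)^{3^{l-i}}\Big)(\det X)^{3^l}.
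\end{equation}
Hence, if some output has rank $d$, all the virtual weights are invertible. Third, $\varphi_{\mathbf W}$ is homogeneous in each $M_i$ and linear in $L$. It is therefore invariant under an $l$-dimensional group of rescalings, and $\dim \M_l\leq (l+1)d^2-l$.

Our analysis tracks the \emph{relative position} $X^{-1}X'$ of two square prompts. For an invertible matrix $B$, define
\begin{equation}
f_B(R)=B^{-1}RR^\top BR .
\end{equation}
This is the layer with $A=B$ and $V=B^{-1}$, and it fixes the identity matrix.

\begin{lemm}\label{lemm:chain}
Let $X,X',Y,Y'\in\GL_d(\R)$. There is $\varphi\in\M_l$ with $\varphi(X)=Y$ and $\varphi(X')=Y'$ if and only if there are $R_0,\dots,R_l\in\GL_d(\R)$ such that $R_0=X^{-1}X'$, $R_l=Y^{-1}Y'$, and
\begin{equation}\label{eq:chain}
R_iR_{i-1}^{-1}\ \text{ is similar to }\ R_{i-1}R_{i-1}^\top\qquad\text{for } 1\leq i\leq l.
\end{equation}
\end{lemm}
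\begin{proof}
Set $B=X^\top M_1X$. Then $X_1=XB$ and $X_1'=XR_0R_0^\top BR_0$, so $X_1^{-1}X_1'=f_B(R_0)$. As $M_1$ ranges over $\GL_d(\R)$, so does $B$. The same holds at each layer. Finally, $L$ preserves the relative position and can send $X_l$ to any $Y$.
\end{proof}

\section{Results}
We first compute the dimension of $\M_l(\mathbf X)$, and then study the inequalities that bound it.

\subsection{Dimension and Identifiability}\label{sec:dim}
Equations \ref{eq:equiv} and \ref{eq:det} bound the dimension of $\M_l(\mathbf X)$ by $N(d^2-1)+1$, while rescalings bound it by $(l+1)(d^2-1)+1$. Our first main result states that the smaller bound is attained in all cases but one.

\begin{thm}\label{thm:dim}
Suppose that $t\geq d$, and let $\mathbf X$ consist of $N\geq 1$ generic prompts. Then
\begin{equation}
\dim\M_l(\mathbf X)=
\begin{cases}
2d^2-d & \text{if } (l,N)=(1,2),\\
\min\{N,\,l+1\}\,(d^2-1)+1 & \text{otherwise.}
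\end{cases}
\end{equation}
\end{thm}
\begin{proof}
We outline the argument, which is given in Appendix \ref{app:dim}. It suffices to find one complex point where the Jacobian has the stated rank. We take all the weights and prompts in an irreducible copy of $\SL_2(\C)$, while allowing arbitrary variations of the weights. We then prepend one layer at a time. The new layer is chosen close to one that maps the new prompt onto an old one and annihilates a tangent direction there. In the limit, the Jacobian becomes block triangular.
\end{proof}

Thus, for $l\geq2$, the outputs on $l+1$ generic prompts can be perturbed freely around a generic network, subject only to Equations \ref{eq:equiv} and \ref{eq:det}. The exceptional case loses $d-1$ dimensions, because Equation \ref{eq:chain} fixes all the eigenvalues of $R_1R_0^{-1}$ and not only their product.

\begin{cor}\label{cor:ident}
Suppose that $t\geq d$. For generic weights $\mathbf W$ and $N$ generic prompts, the set of functions in $\M_l$ that agree with $\varphi_{\mathbf W}$ on these prompts is:
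\begin{itemize}
\item infinite, if $N\leq l$ or $(l,N)=(1,2)$;
\item finite, if $N=l+1$ and $l\geq 2$;
\item equal to $\{\varphi_{\mathbf W}\}$, if $N\geq l+2$.
\end{itemize}
\end{cor}
\begin{proof}
See Appendix \ref{app:cors}.
\end{proof}

Theorem \ref{thm:dim} also settles the case of short prompts, up to a constant factor.

\begin{cor}\label{cor:short}
Suppose that $l\geq 2$ and $2\leq t<d$. The least number $N_*$ of generic prompts for which $\dim\M_l(\mathbf X)=\dim\M_l$ satisfies
\begin{equation}
\frac{l\,(d^2-1)}{t^2}\;\leq\; N_*\;\leq\;\frac{8\,(l+1)\,d^2}{t^2}.
\end{equation}
\end{cor}
\begin{proof}
See Appendix \ref{app:cors}.
\end{proof}

Dividing the dimension of the neuromanifold by the number $dt$ of output coordinates would predict about $ld/t$ prompts. By the above, this is too small by a factor of order $\max\{d/t,\,t/d\}$. In terms of the total number of tokens, identification is cheapest when the prompt length is comparable to the embedding dimension.

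\subsection{Two Prompts}\label{sec:major}
Although the dimension of $\M_l(\mathbf X)$ is as large as possible, we will now see that there are open sets of datasets of size two that no network fits, even up to scale. A network acts on Gram matrices by $\widehat\varphi(S)=G(S)SG(S)^\top$, and we compare two Gram matrices as follows.

\begin{defn}
The \emph{relative spectrum} of positive definite matrices $S,S'$ is the vector $\lambda(S,S')=(\lambda_1\geq\dots\geq\lambda_d)$ such that $S^{-1}S'$ has eigenvalues $e^{2\lambda_1},\dots,e^{2\lambda_d}$.
\end{defn}

The relative spectrum determines the pair up to a common change of basis in $\R^d$. Exchanging $S$ and $S'$ replaces $\lambda$ by $\lambda^*$, where for $x\in\R^d$ we set
\begin{equation}
x^*=(-x_d,\dots,-x_1),\qquad x^+=\frac{x+x^*}{2},\qquad x^-=\frac{x-x^*}{2}.
\end{equation}
We write $x\preceq y$ if $x_1+\dots+x_k\leq y_1+\dots+y_k$ for all $k$, with equality for $k=d$. The entries are \emph{not} reordered in this definition. On \emph{sorted} (i.e., non-increasing) vectors, it is the usual majorization order. The following is our second main result.

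\begin{thm}\label{thm:major}
Let $S,S',P,P'$ be positive definite, and set $\lambda=\lambda(S,S')$ and $\nu=\lambda(P,P')$. If some $\varphi\in\M_l$ satisfies $\widehat\varphi(S)=P$ and $\widehat\varphi(S')=P'$, then
\begin{equation}\label{eq:major}
\lambda^++3\lambda^-\;\preceq\;\nu^++3^{1-l}\,\nu^- .
\end{equation}
The converse holds whenever the entries of $\lambda$ are distinct.
\end{thm}
\begin{proof}
See Appendix \ref{app:major}.
\end{proof}

The equality of the total sums in Equation \ref{eq:major} is the determinant constraint, and the other $d-1$ conditions are inequalities. For example, if $d=2$, $\lambda=(a+r,a-r)$ and $\nu=(b+s,b-s)$, the conditions read $b=3^la$ and $s\geq r$. In general, they imply that the prompts move apart.

\begin{cor}\label{cor:expand}
Let $\Phi\colon\R^d\to\R$ be convex, even, and invariant under permutations. If $\varphi\in\M_l$ and the matrices $S,S',\widehat\varphi(S),\widehat\varphi(S')$ are positive definite, then
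\begin{equation}
\Phi\big(\lambda(S,S')\big)\leq\Phi\big(\lambda(\widehat\varphi(S),\widehat\varphi(S'))\big).
\end{equation}
\end{cor}
\begin{proof}
See Appendix \ref{app:major}.
\end{proof}

Regarding Gram matrices as covariances of centered Gaussians, this covers the Fisher--Rao distance $\sqrt2\,\|\lambda\|_2$, the symmetrized Kullback--Leibler divergence $\sum_i(\cosh 2\lambda_i-1)$, and the Bhattacharyya distance $\frac12\sum_i\log\cosh\lambda_i$. A map applied to each token separately can never increase these divergences. Lightning self-attention can never decrease them, unless it loses rank. The choice $\Phi(x)=\max_i x_i-\min_i x_i$ shows that the obstruction persists if each output is rescaled separately. From a learning perspective, a full-rank network of this type cannot acquire an invariance that merges two different Gram matrices, whatever its depth and width.

\subsection{Large Depth}\label{sec:large}
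Gram matrices determine the outputs only up to an orthogonal mixing of the tokens. We now show that, at large depth, this mixing can be prescribed as well, up to its orientation. We take $t=d$ by Equation \ref{eq:equiv}, and leave the scale of the second output free because of Equation \ref{eq:det}.

\begin{thm}\label{thm:large}
Given $X,X',Y,Y'\in\GL_d(\R)$, let $\lambda$ and $\nu$ be the relative spectra of the Gram matrices of $(X,X')$ and of $(Y,Y')$, each shifted to have sum zero. For almost all $X,X',Y,Y'$, the following are equivalent:
\begin{enumerate}
\item For every sufficiently large $l$, some $\varphi\in\M_l$ satisfies $\varphi(X)=Y$ and $\varphi(X')\in\R_{>0}\,Y'$.
\item The same holds for infinitely many $l$.
\item $\det(XX'YY')>0$ and $\lambda^++3\lambda^-\preceq\nu^+$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:large}. The idea is that a layer can rotate the singular vectors of the relative position by an angle of order $1/l$ while disturbing its singular values only by order $1/l^2$.
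\end{proof}

\subsection{Traditional Self-Attention}\label{sec:trad}
In the limit of long prompts, a softmax layer acts on a token distribution $p$ by pushing it forward along
\begin{equation}
x\;\longmapsto\; V\,\frac{\int y\,e^{y^\top Ax}\,dp(y)}{\int e^{y^\top Ax}\,dp(y)} .
\end{equation}
For $p=\mathcal N(0,S)$, this map is $x\mapsto VSAx$, as is well known \citep{castin}. Consequently, our characterization is not restricted to the unnormalized model.

\begin{cor}
Let $S,S',P,P'$ be positive definite, and suppose that the entries of $\lambda(S,S')$ are distinct. Some composition of $l$ softmax layers maps $\mathcal N(0,S)$ to $\mathcal N(0,P)$ and $\mathcal N(0,S')$ to $\mathcal N(0,P')$ if and only if Equation \ref{eq:major} holds.
\end{cor}
\begin{proof}
A layer maps $\mathcal N(0,S)$ to $\mathcal N(0,VSASA^\top SV^\top)$. This is the action on Gram matrices of the lightning layer with the same weights, so Theorem \ref{thm:major} applies.
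\end{proof}

\section{Conclusions and Future Work}
We have studied the restriction of lightning neuromanifolds to finitely many prompts. In terms of dimension, each layer accounts for exactly one prompt. In terms of inequalities, no number of layers suffices for two arbitrary prompts. For this architecture, the dimension therefore governs identification, but overestimates expressivity.

Several questions remain open. We have not determined the cardinality of the finite set in Corollary \ref{cor:ident}, nor the exact threshold for short prompts or low-rank attention matrices. The inequalities for three or more prompts are unknown. Finally, our networks have a single head and no mask or skip connections, and Lemma \ref{lemm:chain} relies on this. It would be interesting to quantify how much contraction a second head makes possible.

\appendix
\section{Proofs of Theoretical Results}

\subsection{Proof of Theorem \ref{thm:dim}}\label{app:dim}
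For generic prompts, $\dim\M_l(\mathbf X)$ is the maximal rank, over all weights and prompts, of the Jacobian of the outputs with respect to $\mathbf W$. The minors of this Jacobian are real polynomials, so the maximum does not change if we allow complex weights and prompts. By Equation \ref{eq:equiv}, we may assume $t=d$. The upper bounds were explained in Section \ref{sec:dim}.

\paragraph{A single layer.} Let $l=1$, and restrict to invertible weights, which are dense. Set $R_j=(X^{(1)})^{-1}X^{(j)}$. By the proof of Lemma \ref{lemm:chain}, the outputs are $Y$ and $Yf_B(R_j)$ for $j\geq2$, where $Y$ and $B$ are arbitrary invertible matrices. Giving these is the same as giving $Y$ and the matrices $B^{-1}R_jR_j^\top B$. For $N=1$, the dimension is $d^2$. For $N=2$, we add the dimension $d^2-d$ of the conjugacy class of a matrix with distinct eigenvalues. For $N\geq3$, note that only scalars commute with two generic positive definite matrices. The outputs thus determine $B$ up to scale, and hence determine the function. The dimension is then $2d^2-1$.

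\paragraph{Variations.} From now on $l\geq2$, and we work over $\C$. Let $\g=\mathfrak{sl}_d(\C)$. We represent a tangent vector $\dot Y$ at $Y\in\SL_d$ by $Y^{-1}\dot Y\in\g$. For $B,R\in\SL_d$, direct differentiation shows that the differential of $f_B$ at $R$ is $T_{R^\top BR}$, where
\begin{equation}
T_C(H)=H+C^{-1}(H+H^\top)C ,
\end{equation}
and that the variation $\dot B=BZ$ changes $f_B(R)$ by
\begin{equation}
u_Z(R)=R^{-1}ZR-f_B(R)^{-1}Zf_B(R).
\end{equation}

For $\mathbf B\in\SL_d^{\,l}$, let $F=f_{B_l}\circ\dots\circ f_{B_1}$, and denote by $\tau(R)\colon\g\to\g$ its differential at $R$. For $\mathbf Z\in\g^l$, denote by $\xi_{\mathbf Z}(R)\in\g$ the variation of $F(R)$ under $\dot B_i=B_iZ_i$. Since $F(I)=I$ for all $\mathbf B$, we have $\xi_{\mathbf Z}(I)=0$. We set
\begin{equation}\label{eq:jet}
\partial_H\xi_{\mathbf Z}=\lim_{s\to0}\ s^{-1}\xi_{\mathbf Z}(e^{sH}),
\end{equation}
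which is linear in $H$. For one layer, $\partial_Hu_Z=[T_BH-H,Z]$. By the chain rule, the variation $\tilde\xi$ of $F\circ f_B$ satisfies
\begin{align}
\tilde\xi_{(Z,\mathbf Z)}(R)&=\tau(f_B(R))\,u_Z(R)+\xi_{\mathbf Z}(f_B(R)),\label{eq:chain1}\\
\partial_H\tilde\xi_{(Z,\mathbf Z)}&=\tau(I)\,[T_BH-H,Z]+\partial_{T_BH}\,\xi_{\mathbf Z}.\label{eq:chain2}
\end{align}

Let $\SL_2$ act on binary forms of degree $d-1$, in the basis $\binom{d-1}{k}^{1/2}x^{d-1-k}y^k$. This representation is irreducible, and commutes with transposition and complex conjugation. We use it to regard elements of $\SL_2$ and $\sltwo$ as $d\times d$ matrices, which is compatible with the formulas for $f_B$ and $T_C$. By the Clebsch--Gordan rule, $\g=\g_1\oplus\dots\oplus\g_{d-1}$, where $\g_m$ is the irreducible $\sltwo$-module of highest weight $2m$.

\begin{prop}\label{prop:rigid}
For every $l\geq2$ there are $\mathbf B\in\SL_2^{\,l}$, $H\in\sltwo$ and $R_2,\dots,R_l\in\SL_2$ such that the following linear map is bijective:
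\begin{equation}\label{eq:rigid}
\g^l\to\g^l,\qquad \mathbf Z\mapsto\big(\partial_H\xi_{\mathbf Z},\ \xi_{\mathbf Z}(R_2),\dots,\xi_{\mathbf Z}(R_l)\big).
\end{equation}
\end{prop}

This implies the theorem. Indeed, by Equation \ref{eq:jet} the map stays bijective if its first component is replaced by $\xi_{\mathbf Z}(R_1)$, where $R_1=e^{sH}$ and $s\neq0$ is small. Consider the networks $R\mapsto YF(R)$, whose virtual weights are regular functions of $(\mathbf B,Y)\in \SL_d^{\,l}\times\GL_d$. On the prompts $I,R_1,\dots,R_l$ their outputs are $Y,YF(R_1),\dots,YF(R_l)$. For $N\leq l+1$, the Jacobian of the first $N$ outputs therefore has rank at least $d^2+(N-1)(d^2-1)$, as desired. Further prompts cannot lower the rank.

The induction proving Proposition \ref{prop:rigid} uses one special layer.

\begin{lemm}\label{lemm:special}
There are $\bar B,\bar R\in\SL_2$ and $\bar\kappa\in\sltwo$ such that:
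\begin{enumerate}
\item $T_{\bar B}\bar\kappa=0$ and $f_{\bar B}(\bar R)=I$.
\item The map $\SL_2\times\sltwo\times\SL_2\to\sltwo\times\SL_2$ given by $(B,\kappa,R)\mapsto(T_B\kappa,f_B(R))$ is a submersion at $(\bar B,\bar\kappa,\bar R)$, and $f_{\bar B}\colon\SL_2\to\SL_2$ is dominant.
\item The operator $Z\mapsto\bar R^{-1}Z\bar R-Z+[\bar\kappa,Z]$ is injective on $\g$.
\end{enumerate}
\end{lemm}
\begin{proof}
Identify $\mathrm{SU}(2)$ with the unit quaternions via
\[
\qi=\sqrt{-1}\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\qj=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
\qk=\sqrt{-1}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Transposition fixes $\qi$ and $\qk$, and negates $\qj$. Take
\begin{equation}
\bar B=\frac{1-3\qi-3\sqrt3\,\qj-\sqrt3\,\qk}{\sqrt{40}},\qquad
\bar R=\frac{5+3\sqrt3\,\qj-2\sqrt3\,\qk}{8},\qquad
\bar\kappa=\qi-\sqrt3\,\qj .
\end{equation}
Then $\bar\kappa+\bar\kappa^\top=2\qi$ and $\bar R\bar R^\top=(10-9\qi-5\sqrt3\,\qk)/16$. The first claim follows from the identities
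\[
2\qi\bar B=\frac{6+2\qi+2\sqrt3\,\qj-6\sqrt3\,\qk}{\sqrt{40}}=-\bar B\bar\kappa,\qquad
\bar R\bar R^\top\bar B=\frac{-8-21\qi-6\sqrt3\,\qj+3\sqrt3\,\qk}{4\sqrt{40}}=\bar B\bar R^{-1}.
\]

For the second claim, the variation $\dot B=\bar BZ$ changes $T_B\bar\kappa$ by $-[\bar\kappa,Z]$. These vectors fill the plane orthogonal to $\bar\kappa$ in $\sltwo$. The variation $\dot\kappa=\qj$ gives $T_{\bar B}\qj=\qj$, which is not in that plane. It remains to show that the differential $T_C$ of $f_{\bar B}$ at $\bar R$ is invertible on $\sltwo$, where
\[
C=\bar R^\top\bar B\bar R=\bar R^{-1}\bar B=\frac{-4+3\qi-6\sqrt3\,\qj-3\sqrt3\,\qk}{2\sqrt{40}} .
\]
Let $O\in\SO(3)$ be the matrix of $H\mapsto C^{-1}HC$ in the basis $\qi,\qj,\qk$, so that $T_C=I+2O\,\mathrm{diag}(1,0,1)$. If $a$ is the real part of $C$ and $c$ is its $\qj$-coordinate, then $\mathrm{tr}\,O=4a^2-1$ and $O_{22}=2(a^2+c^2)-1$. Since $O_{22}$ equals its own cofactor,
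\[
\det T_C=1+2(O_{11}+O_{33})+4O_{22}=12a^2+4c^2-3=\tfrac{9}{10}\neq0 .
\]

For the third claim, note that the $d\times d$ matrices $\bar R$ and $\bar\kappa$ are unitary and skew-Hermitian, respectively. For the Frobenius inner product, this gives
\[
\mathrm{Re}\,\big\langle\bar R^{-1}Z\bar R-Z+[\bar\kappa,Z],\,Z\big\rangle=-\tfrac12\,\|\bar R^{-1}Z\bar R-Z\|^2 .
\]
An element $Z$ of the kernel thus commutes with $\bar R$, hence with $\bar\kappa$, and hence with $\bar R\bar\kappa\bar R^{-1}$. Conjugation by $\bar R$ rotates $\mathfrak{su}(2)$ by the angle $2\arccos(5/8)\in(0,\pi)$, about an axis not containing $\bar\kappa$. So $\bar\kappa$ and $\bar R\bar\kappa\bar R^{-1}$ are linearly independent, and they generate $\mathfrak{su}(2)$. By Schur's lemma $Z$ is scalar, and being traceless it vanishes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
\emph{Two layers.} Take $\mathbf B=(I,B)$. For symmetric $H$ we have $T_IH=3H$ and $[H,Z]^\top=-[H,Z^\top]$. Equation \ref{eq:chain2} gives
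\begin{equation}
\tfrac12\,\partial_H\xi_{\mathbf Z}=T_B[H,Z_1]+3[B^{-1}HB,Z_2]=[H,Z_1]+[B^{-1}HB,Z'],
\end{equation}
where $Z'=3Z_2+B^{-1}(Z_1-Z_1^\top)B$. The substitution $(Z_1,Z_2)\mapsto(Z_1,Z')$ is invertible.

Let $E_+,E_-,E_0$ be the standard basis of $\sltwo$, with $E_-=E_+^\top$ and $E_0=\mathrm{diag}(1,-1)$. For $\eps>0$, the pairs $(E_0,\ E_++E_-)$ and $(\eps^{-2}E_++\eps^2E_-,\ E_0)$ are both orthonormal for the form $\frac12\mathrm{tr}(xy)$ on $2\times2$ matrices. Since $\SL_2$ acts on $\sltwo$ as $\SO_3(\C)$, we can choose $B$ such that $H\mapsto B^{-1}HB$ sends the first pair to the second.

Consider the equations $\partial_H\xi_{\mathbf Z}=0$ for $H=E_0$ and $H=E_++E_-$. Conjugate them, together with the unknowns, by the diagonal element of $\SL_2$ that scales $E_\pm$ by $\eps^{\pm1}$, and multiply by $\eps$. They become
\begin{equation}
[E_++\eps^2E_-,Z']+\eps[E_0,Z_1]=0,\qquad [E_-+\eps^2E_+,Z_1]+\eps[E_0,Z']=0 .
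\end{equation}
This system splits over the modules $\g_m$. On $\g_m\oplus\g_m$, write its operator as $D_0+\eps D_1+\eps^2D_2$, and let $v_+,v_-$ be highest and lowest weight vectors. The kernel of $D_0$ consists of the pairs $(Z_1,Z')=(av_-,bv_+)$, and the same pairs form a complement to the image of $D_0$. Moreover, $D_1(av_-,bv_+)=(-2ma\,v_-,\,2mb\,v_+)$. Since $m\geq1$, the operator $D_1$ induces an isomorphism from the kernel to the cokernel of $D_0$. The system is therefore non-singular for small $\eps$. Fix such an $\eps$. By Equation \ref{eq:jet}, the claim holds with $H=E_0$ and $R_2=e^{s(E_++E_-)}$ for small $s\neq0$.

\emph{Adding a layer.} Assume the claim for $l$. On the irreducible variety of tuples $(\mathbf B,H,R_2,\dots,R_l)$, each of the following conditions holds on a non-empty Zariski open set:
\begin{itemize}
\item the map in Equation \ref{eq:rigid} is bijective, by the inductive hypothesis;
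\item $\tau(I)=T_{B_l}\cdots T_{B_1}$ is invertible on $\g$, because $T_I$ has eigenvalues $1$ and $3$;
\item for every $j$ there is $R_j'\in\SL_2$ with $f_{\bar B}(R_j')=R_j$, because $f_{\bar B}$ is dominant.
\end{itemize}
Fix a tuple satisfying all three. By Lemma \ref{lemm:special}, there are $(B_\eps,\kappa_\eps,R_\eps)$ tending to $(\bar B,\bar\kappa,\bar R)$ as $\eps\to0$, such that
\begin{equation}
T_{B_\eps}\kappa_\eps=\eps H,\qquad f_{B_\eps}(R_\eps)=e^{\eps H}.
\end{equation}
Consider the network $F\circ f_{B_\eps}$, the direction $\kappa_\eps$, and the prompts $R_\eps,R_2',\dots,R_l'$. Write $\tilde\xi=\tilde\xi_{(\eps Z,\mathbf Z)}$. By Equations \ref{eq:chain1} and \ref{eq:chain2}, as $\eps\to0$:
\begin{align}
\eps^{-1}\,\partial_{\kappa_\eps}\tilde\xi&\;\longrightarrow\;-\tau(I)\,[\bar\kappa,Z]+\partial_H\xi_{\mathbf Z},\\
\eps^{-1}\,\tilde\xi(R_\eps)&\;\longrightarrow\;\tau(I)\big(\bar R^{-1}Z\bar R-Z\big)+\partial_H\xi_{\mathbf Z},\\
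\tilde\xi(R_j')&\;\longrightarrow\;\xi_{\mathbf Z}(R_j)\qquad(2\leq j\leq l).
\end{align}
Suppose that all these limits vanish. Subtracting the first from the second gives $\bar R^{-1}Z\bar R-Z+[\bar\kappa,Z]=0$, so $Z=0$ by Lemma \ref{lemm:special}. Then $\mathbf Z$ lies in the kernel of the map in Equation \ref{eq:rigid}, so $\mathbf Z=0$. The limiting endomorphism of $\g^{l+1}$ is thus bijective, and the same holds for small $\eps\neq0$. This proves the claim for $l+1$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:ident} and \ref{cor:short}}\label{app:cors}
\begin{proof}[Proof of Corollary \ref{cor:ident}]
By Theorem \ref{thm:dim} and the rescaling bound, $\dim\M_l=(l+1)(d^2-1)+1$. In the first case, $\M_l(\mathbf X)$ has smaller dimension, so the fiber through a generic function is infinite by the constant rank theorem. In the second case, evaluation maps the Zariski closure of $\M_l$, which is irreducible, dominantly to a variety of the same dimension. Its generic fibers are therefore finite.

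In the third case, for $l\geq2$, the first $l+1$ prompts leave finitely many competitors. Each is a polynomial map different from $\varphi_{\mathbf W}$, and is excluded by almost every further prompt. The exceptional set of pairs $(\mathbf W,\mathbf X)$ is semi-algebraic and has measure zero, so it lies in a proper algebraic set. The case $l=1$ was treated in Appendix \ref{app:dim}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:short}]
Partition $\{1,\dots,d\}$ into $\lceil d/\lfloor t/2\rfloor\rceil\leq4d/t$ blocks of size at most $\lfloor t/2\rfloor$. For each pair of blocks, choose a set $J$ of $t$ indices containing both. This gives at most $8d^2/t^2$ sets, and any two indices lie in one of them. For each $J$, take $l+1$ generic prompts supported on the rows in $J$. (A similar restriction to planes is used by \citet{konda}.)

The rows in $J$ of the corresponding outputs are computed by the $t$-dimensional network whose virtual weights are the $J\times J$ submatrices of $\mathbf W$. Let $\mathbf W$ be generic, and let $\dot{\mathbf W}$ lie in the kernel of the Jacobian. By Theorem \ref{thm:dim} in dimension $t$, the restriction of $\dot{\mathbf W}$ to $J\times J$ lies in an $l$-dimensional space, which must be that of infinitesimal rescalings. Thus $\dot M_i=c_{i,J}M_i$ on $J\times J$, and similarly for $L$. The diagonal entries of the weights are non-zero and any two of them lie in a common submatrix, so the constants do not depend on $J$. Since the submatrices cover all the entries, $\dot{\mathbf W}$ is an infinitesimal rescaling. The Jacobian therefore has rank $(l+1)d^2-l$, which must equal $\dim\M_l$. Generic prompts attain this rank as well, proving the upper bound.

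For the lower bound, Equation \ref{eq:net} shows that the outputs have the form $LX^{(j)}C_j$ with $C_j\in\R^{t\times t}$. Hence $(l+1)d^2-l\leq d^2+N_*t^2$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:major} and Corollary \ref{cor:expand}}\label{app:major}
For $x\in\R^d$, write $e^x=\mathrm{diag}(e^{x_1},\dots,e^{x_d})$. For an invertible $C$, let $\sigma(C)$ be the sorted vector of logarithms of its singular values. Then $\sigma(C^{-1})=\sigma(C)^*$, and $\lambda(XX^\top,X'X'^\top)=\sigma(X^{-1}X')$ for invertible $X,X'$. We use the following classical results of H. Weyl and A. Horn \citep[Sections 3.3 and 3.6]{hj}:
\begin{itemize}
\item[(a)] For sorted $x,y\in\R^d$, there is a real matrix $C$ with eigenvalues $e^{x_1},\dots,e^{x_d}$ and with $\sigma(C)=y$ if and only if $x\preceq y$.
\item[(b)] $\sigma(CC')\preceq\sigma(C)+\sigma(C')$ for invertible $C,C'$.
\end{itemize}
Define $\Theta x=2x-x^*$, so that $\Theta^kx=x^++3^kx^-$ for $k\in\mathbb Z$. Equation \ref{eq:major} reads $\Theta\lambda\preceq\Theta^{1-l}\nu$. The involution $x\mapsto x^*$ preserves both the order $\preceq$ and the cone of sorted vectors. Hence, so does $\Theta^{-1}x=(2x+x^*)/3$.

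\begin{proof}[Proof of Theorem \ref{thm:major}]
Set $X=S^{1/2}$, $X'=S'^{1/2}$ and $R_0=X^{-1}X'$.

Suppose that $\varphi$ exists. Let $R_0,\dots,R_l$ be given by Lemma \ref{lemm:chain}, and set $\mu_i=\sigma(R_i)$, so that $\mu_0=\lambda$ and $\mu_l=\nu$. The matrix $R_iR_{i-1}^{-1}$ is similar to $e^{2\mu_{i-1}}$. By (a) and (b),
\begin{equation}
2\mu_{i-1}\;\preceq\;\sigma(R_iR_{i-1}^{-1})\;\preceq\;\mu_i+\mu_{i-1}^*,
\end{equation}
that is, $\Theta\mu_{i-1}\preceq\mu_i$. Since $\Theta^{-1}$ preserves the order, we obtain $\Theta\lambda\preceq\mu_1\preceq\Theta^{-1}\mu_2\preceq\dots\preceq\Theta^{1-l}\nu$.

Conversely, assume Equation \ref{eq:major}, and set $\mu_i=\Theta^{i-l}\nu$ for $1\leq i\leq l$. These vectors are sorted, and $2\lambda\preceq\mu_1+\lambda^*$. By (a), there is a real matrix $C$ with the eigenvalues of $e^{2\lambda}$ and with $\sigma(C)=\mu_1+\lambda^*$. After an orthogonal conjugation, $C=Ke^{\mu_1+\lambda^*}$ with $K$ orthogonal. Since $-\lambda^*$ is $\lambda$ in reverse order, we can write $R_0=U_0e^{-\lambda^*}U_0'$ with $U_0,U_0'$ orthogonal. Put
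\begin{equation}\label{eq:first}
R_1=U_0Ke^{\mu_1}U_0' .
\end{equation}
Then $\sigma(R_1)=\mu_1$, and $R_1R_0^{-1}=U_0CU_0^\top$ has the same eigenvalues as $R_0R_0^\top$. These eigenvalues are distinct, so the two matrices are similar.

For $i\geq2$, write inductively $R_{i-1}=Ue^{\mu_{i-1}}U'$ with $U,U'$ orthogonal, and put $R_i=Ue^{\mu_{i-1}-2\mu_{i-1}^*}U'$. Then $R_iR_{i-1}^{-1}=Ue^{-2\mu_{i-1}^*}U^\top$ is similar to $Ue^{2\mu_{i-1}}U^\top=R_{i-1}R_{i-1}^\top$. Moreover, $\mu_{i-1}-2\mu_{i-1}^*=-\mu_i^*$, so $\sigma(R_i)=\mu_i$.

Since $\sigma(R_l)=\nu$, the pairs $(I,R_lR_l^\top)$ and $(P,P')$ have the same relative spectrum. There is thus $Y\in\GL_d(\R)$ with $YY^\top=P$ and $YR_lR_l^\top Y^\top=P'$. We conclude by Lemma \ref{lemm:chain} with $Y'=YR_l$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:expand}]
Applying $\Theta^{-1}$ to Equation \ref{eq:major} gives $\lambda\preceq\Theta^{-l}\nu$, where both sides are sorted. Permutation-invariant convex functions are monotone under majorization \citep[Chapter 3]{moa}, so $\Phi(\lambda)\leq\Phi(\Theta^{-l}\nu)$. Finally, $\Theta^{-l}\nu$ is a convex combination of $\nu$ and $\nu^*$, and $\Phi(\nu^*)=\Phi(\nu)$.
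\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}\label{app:large}
\begin{proof}
The first statement implies the second. Assume the second. By Equation \ref{eq:chain}, $\det R_0$ and $\det R_l$ have the same sign, so $\det(XX'YY')>0$. Shifting a vector to sum zero commutes with $x\mapsto x^*$ and preserves $\preceq$. Equation \ref{eq:major} therefore holds for the shifted spectra, and letting $l\to\infty$ gives the third statement.

Assume now the third statement. Rescaling $X'$ and $Y'$ by positive numbers, and multiplying both on the right by a reflection if necessary, we may suppose that $R_0=X^{-1}X'$ and $R_*=Y^{-1}Y'$ have determinant $1$. Write $R_0=U_0e^{-\lambda^*}U_0'$ and $R_*=U_*e^\nu U_*'$, with all four outer factors in $\SO(d)$. All the vectors below lie in the hyperplane $\mathfrak a\subset\R^d$ of sum zero.

For almost all data, both $\lambda$ and $\nu$ have distinct entries, and
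\begin{equation}\label{eq:generic}
\sum_{j\in J}(\nu^++\lambda^*)_j\neq2\sum_{j\in J'}\lambda_j\qquad\text{for all non-empty proper } J,J'\subset\{1,\dots,d\}.
\end{equation}
Indeed, in the difference of the two sides, the coefficient of $\lambda_j$ is at most $-2$ for $j\in J'$ and at least $-1$ otherwise. The difference is thus a non-constant affine function of $\lambda\in\mathfrak a$.

\emph{The first layer.} Let $\mathcal C$ be the real conjugacy class of $e^{2\lambda}$. Since $2\lambda\preceq\nu^++\lambda^*$, by (a) it contains a matrix $C=Ke^{\nu^++\lambda^*}$ with $K\in\SO(d)$. The singular values of $C$ are distinct, so $\sigma$ is smooth near $C$. Its derivative along $[Z,C]$ is the diagonal of $K^\top ZK-Z$.

We claim that $\sigma\colon\mathcal C\to\mathfrak a$ is a submersion at $C$. Otherwise, some non-scalar diagonal matrix $D$ satisfies $\mathrm{tr}\big(D(K^\top ZK-Z)\big)=0$ for all $Z$, meaning that $K$ commutes with $D$. An eigenspace of $D$ is then a proper coordinate subspace preserved by $K$ and by $C$. Computing $|\det C|$ on it, once from the singular values and once from the eigenvalues, contradicts Equation \ref{eq:generic}.

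Take a local section of this submersion and a smooth singular value decomposition along it. We obtain a smooth map $\mu\mapsto K(\mu)\in\SO(d)$ on a closed ball $\Omega\subset\mathfrak a$ around $\nu^+$, such that $K(\mu)e^{\mu+\lambda^*}\in\mathcal C$. As in Equation \ref{eq:first}, for every $\mu_1\in\Omega$ the matrix $R_1=U_0K(\mu_1)e^{\mu_1}U_0'$ satisfies Equation \ref{eq:chain} for $i=1$.

\emph{The other layers.} Set $\mu_l=\nu$. For $1\leq i<l$, let $\mu_i$ range over the closed ball in $\mathfrak a$ of radius $r$ around $\Theta^{i-l}\nu$. The centers lie on the segment from $\nu$ to $\nu^+$. We can therefore fix $r>0$, independent of $l$, such that all these balls lie in a fixed compact set of strictly decreasing vectors, and the first one lies in $\Omega$ for large $l$.

Let $\Pi\in\SO(d)$ be a signed permutation matrix reversing the coordinates, and put
\begin{equation}
R_i=U_i\,\Pi^ie^{\mu_i}\Pi^{-i}\,U_i'\qquad(1\leq i\leq l).
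\end{equation}
Here $(U_i,U_i')$ is the point at time $(i-1)/(l-1)$ of a path in $\SO(d)^2$ from $(U_0K(\mu_1)\Pi^{-1},\,\Pi U_0')$ to $(U_*\Pi^{-l},\,\Pi^lU_*')$. In its first half, the path moves the argument of $K$ linearly from $\mu_1$ to $\nu^+$. In its second half, it follows a shortest geodesic chosen independently of $\mu_1$. The path depends continuously on $\mu_1$, and its speed is bounded independently of $\mu_1$ and $l$. By construction, $R_1$ is as above and $R_l=R_*$.

For $i\geq2$, the matrix $R_iR_{i-1}^{-1}$ is similar to $O_i\,e^{\mu_i}\,O_i'\,e^{\mu_{i-1}^*}$, where
\[
O_i=\Pi^{-i}U_{i-1}^{-1}U_i\,\Pi^i,\qquad O_i'=\Pi^{-i}U_i'\,(U_{i-1}')^{-1}\Pi^i
\]
are rotations at distance $\mathcal O(1/l)$ from the identity. This is a perturbation of the diagonal matrix $e^{\mu_i+\mu_{i-1}^*}$, whose eigenvalues are uniformly separated. Skew-symmetric matrices have zero diagonal, so the eigenvalues do not change to first order. Hence, for large $l$, they are positive and their sorted logarithms are
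\begin{equation}
\mu_i+\mu_{i-1}^*+\rho_i,\qquad\rho_i\in\mathfrak a,\qquad\|\rho_i\|=\mathcal O(1/l^2).
\end{equation}
The bound is uniform, and $\rho_i$ is a continuous function of $(\mu_1,\dots,\mu_{l-1})$.

Since $\mu_{i-1}$ has distinct entries, Equation \ref{eq:chain} holds as soon as these logarithms equal $2\mu_{i-1}$, that is, $\mu_{i-1}=\Theta^{-1}(\mu_i+\rho_i)$. For $2\leq i\leq l$, these equations are together equivalent to
\begin{equation}
\mu_i=\Theta^{i-l}\nu+\sum_{i<j\leq l}\Theta^{i-j}\rho_j\qquad(1\leq i<l).
\end{equation}
The operator $\Theta^{-1}$ has Euclidean norm at most $1$, so each sum has norm $\mathcal O(1/l)$, which is less than $r$ for large $l$. The right-hand side then defines a continuous map from the product of the balls to itself. By Brouwer's theorem it has a fixed point, and Lemma \ref{lemm:chain} yields the desired network.
\end{proof}

\end{document}
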